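# Lower Bounds on Clausal and Arithmetic Decompositions of the NValue Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bound consistency on NValue, with $n$ variables over $d$ values, can be achieved by a decomposition of size about $nd^2$. We prove that a polynomial overhead above $nd$ is unavoidable when the count $N$ is a variable and $d\le n\le d^{O(1)}$. The result covers all decompositions into clauses, tables and ternary sums, with arbitrary auxiliary variables, where a sum is measured by the domain sizes of its variables. Up to logarithmic factors, such a decomposition needs size $nd^{3/2}$ when $n\ge d^2$, and size $n^{15/7}$ when $n=d$. For reasoning about ranges of length at most $\sqrt d$, the first bound is tight. We also give a propagator that, for $n\ge d$, maintains range consistency in $O(nd\log^2 n)$ time down a branch. In the above range of $n$, every bound consistent CNF decomposition therefore takes polynomially more space than this propagator, and polynomially more time just to post.

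## 1 Introduction

A solver can support a global constraint with a dedicated propagator, or it can decompose the constraint into primitives. Decompositions are easy to implement and can be passed to SAT solvers, so it is important to know what they cost. Sometimes they cost too much: domain consistency on All-Different has no CNF decomposition of polynomial size [3]. For many other propagators, polynomial decompositions are known but are uncomfortably large.

NValue is a prominent example. Bessiere, Katsirelos, Narodytska, Quimper and Walsh [1] decomposed it using $O(nd^2)$ space without losing bound consistency. Their decomposition had a running time comparable to that of the existing propagator. They concluded that a propagator for NValue saves space rather than time. As they pointed out, this rested on upper bounds alone. An encoding of size close to $nd$, which is what the domains themselves occupy, remained possible.

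We rule this out for decompositions into clauses, tables and ternary sums. For $n\ge d$ and large $d$, any such decomposition that achieves bound consistency has size

$$\Omega\!\left(\frac{nd\,\gamma}{\log^6 n}\right),\qquad\text{where}\quad \gamma=\min\Big\{d^{1/2},\ \max\big\{(n/d)^{1/2},\,(n^2/d)^{1/7}\big\}\Big\}\ \ge\ d^{1/7}. \tag{1}$$

The proof uses only the pruning of the lower bound of $N$, so it also applies to AtMostNValue. Auxiliary variables may be shared in any way, and propagation may run through cycles.

We complement (1) in two ways. First, if only ranges of length at most $L\le\sqrt d$ have to be taken into account and $n\ge d^3/L^2$, then the decomposition of [1], truncated to such ranges, is optimal up to logarithmic factors. Second, for $n\ge d$ we reduce the cost of range consistency down a branch from the $O(nd^3)$ of [1] to $O(nd\log^2 n)$. For CNF decompositions with $d\le n\le d^{O(1)}$, this confirms the conclusion of [1] about space. If the time to post the clauses is counted, it reverses the conclusion about time. We do not close the gap between (1) and $nd^2$.

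The lower bound is proved as follows. We arrange about $d\gamma$ intervals into about $d$ chains. For each interval there is a set of values that misses it, meets the rest of its chain, meets every interval of the earlier chains, and is one element smaller than its chain requires. We then charge the rules of the decomposition to intervals, each rule only a few times. Suppose an interval is charged far fewer than $n$ rules. Then we can use these values to trigger everything those rules need, and the decomposition derives a false bound on $N$.

## 2 Background

The variables $X_1,\dots,X_n$ take values in $[1,d]$, and $N$ takes values in $[1,n]$. NValue [7] holds iff the $X_i$ take exactly $N$ distinct values. AtMostNValue holds iff they take at most $N$.

The *range* of a variable is the smallest interval containing its domain. The *length* of an interval is its number of values. A *bound support* is a solution in which every variable lies in its range. A constraint is *range consistent* (RC) iff every domain value has a bound support. It is *bound consistent* (BC) iff the smallest and largest value of each domain have one.

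A *decomposition* is a set of constraints on $X_1,\dots,X_n,N$ and auxiliary integer variables, whose solutions project onto those of the global constraint. Initial domains are intervals. We allow three kinds of constraint:

- clauses over conditions $Y=j$, $Y\le j$ and their negations, with unit propagation;
- tables of allowed tuples, with domain consistency;
- sums $Y+Z=U$, with BC.

The *size* of a decomposition is its total number of domain values, literals and table entries, plus, for every sum, the domain sizes of its three variables. The last term is the usual bound on how often a sum wakes down a branch. CNF formulas over the direct or order encoding are a special case. Channeling constraints and inequalities $Y\le Z$ can be written as clauses.

We need much less than BC. Give the $X_i$ interval domains and let $dom(N)=[1,n]$. A decomposition is *$L$-complete* if propagation gives $\min(N)\ge t$ whenever $t$ of these intervals are pairwise disjoint and have length at most $L$. A decomposition that achieves BC is $L$-complete for every $L$.

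As in [3], we view propagation as a monotone computation. A *rule system* has a finite set of *facts*. Some are *input facts*, each of the form $X_i\in S$. Among the others are *output facts* $o_1,\dots,o_d$. A *rule* derives a non-input fact, its *head*, from at most two *premises*. For domains $D$, let $cl(D)$ be the set of facts derivable from the input facts that $D$ implies. Shrinking $D$ can only enlarge $cl(D)$.

The system is *sound* if $o_t\notin cl(A)$ for every complete assignment $A$ with fewer than $t$ distinct values. It is *$L$-complete* if $o_t\in cl(D)$ for all interval domains $D$ of which $t$ are pairwise disjoint and have length at most $L$.

**Lemma 1.** *An $L$-complete decomposition of NValue or AtMostNValue of size $S$ yields a sound and $L$-complete rule system with $O(S\log S)$ rules.*

**Proof:** Introduce a fact for each condition $Y=j$ or $Y\le j$ and for each negation. Let $o_t$ be the fact $N\ge t$. For each condition on an $X_i$, add an input fact that derives it. The conditions on one variable are kept consistent by $O(1)$ clauses per value [10].

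For a clause, introduce facts saying that a prefix or a suffix of its literals is false. A linear number of rules then performs unit propagation. For a table, introduce facts saying that a tuple has lost a value, and remove a value when all its tuples have done so. This is also linear.

BC on a sum iterates six inferences such as $\min(U)\ge\min(Y)+\min(Z)$. Each adds two numbers written in unary. For domains of size at most $a$, a merging network does this with $O(a\log a)$ AND and OR gates [9].

The rules reproduce all propagation, so they are $L$-complete. For soundness, extend $A$ to a solution of the decomposition in which $N$ is the number of values that $A$ uses. Evaluate all facts in this solution. Every rule preserves truth, and $o_t$ is false for $t>N$. □

## 3 Hard domains

Fix positive integers $L,\Lambda,\Phi$, and put

$$k=d/L,\qquad m=\Lambda\Phi,\qquad C=\min\{L,\ \Phi+k\Lambda\}.$$

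In Sections 3 to 5 we assume that $n$ is sufficiently large and that

$$n\ge d,\qquad \Lambda,\Phi\le L/2,\qquad m\le d/8,\qquad 8\le k\le\sqrt n/4. \tag{2}$$

List the $m$ pairs $(\ell,\varphi)$ with $L-\Lambda<\ell\le L$ and $0\le\varphi<\Phi$ in non-increasing order of $\ell$. The $r$-th pair defines *level* $r$. The *links* of this level are the intervals

$$[u+1,u+\ell]\subseteq[r+1,d-r]\qquad\text{with } u\equiv\varphi \pmod\ell .$$

They tile an interval $[a+1,b]$. Their number $q$ depends on $r$ and satisfies $k/2\le q\le 2k$. Every link has length in $(L/2,L]$ and belongs to just one level. For a link $I=[u+1,u+\ell]$, we write $I^+=[u,u+\ell+1]$.

Name $2m$ of the $X_i$ as *helpers* $Y_1,\dots,Y_m,Z_1,\dots,Z_m$. Let $V$ be the set of the other $X_i$, and let $\nu=|V|\ge 3n/4$. A *placement* at level $r$ is an injective map $x$ from the links of that level to $V$. It defines domains $D(x)$ as follows:

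- $Y_t=t$ and $Z_t=d+1-t$ for $t<r$;
- $Y_r\in[r,a]$ and $Z_r\in[b+1,d+1-r]$;
- the variable $x(I)$ has domain $I$, for each link $I$ of the level;
- all other variables have domain $[1,d]$.

The $2r+q$ restricted domains are pairwise disjoint and have length at most $L$. An $L$-complete system therefore derives $o_{2r+q}$ from $D(x)$. We call this fact the *target* of level $r$.

**Lemma 2.** *For each link $I$ of level $r$ there is a set $W_I$ of $2r+q-1$ values that meets $I^+$, every helper domain of level $r$, and every link other than $I$ of level at most $r$.*

**Proof:** For $I=[u+1,u+\ell]$, take

$$W_I=[1,r-1]\ \cup\ \{a,a+\ell,\dots,u\}\ \cup\ \{u+\ell+1,u+2\ell+1,\dots,b+1\}\ \cup\ [d+2-r,d].$$

The two middle parts have $q+1$ values in total. The set contains $u$, $a$ and $b+1$, so it meets $I^+$ and the helper domains. Each maximal run of missing values is either $I$ or shorter than $\ell$. Links of level at most $r$ have length at least $\ell$, so $I$ is the only one missed. □

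**Example.** For illustration we ignore (2) and take $d=14$, $L=4$, $\Lambda=2$, $\Phi=1$. Level 1 has links $[5,8]$ and $[9,12]$. Level 2 has links $[4,6]$, $[7,9]$, $[10,12]$ and helper domains $\{1\}$, $[2,3]$, $\{13\}$, $\{14\}$. It forces $N\ge7$. For $I=[7,9]$ we get $W_I=\{1,3,6,10,13,14\}$. These six values meet all the other intervals listed.

The helper domains shrink from one level to the next. Hence an assignment that respects those of level $r$ also respects those of all earlier levels.

The *density* of a set of placements is its cardinality divided by $\nu^q$. When the variables on $j$ links are prescribed, its *relative density* is its cardinality divided by $\nu^{q-j}$. The set of all placements has density at least $1-q^2/(2\nu)\ge5/6$.

## 4 Charging rules to links

Fix a sound and $L$-complete rule system with $s\le n^3$ rules, and discard all non-output facts that occur in no rule. For a large absolute constant $c$, let

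$$\lambda=\lceil c\ln n\rceil,\qquad R=\lceil k\lambda\rceil,\qquad \rho=k\lambda/\nu .$$

By (2), $\rho\le1/2$.

### 4.1 Labels and keys

We go through the levels in order and label pairs $(x,g)$, where $x$ is a placement of the current level and $g$ is a fact. A label is either *clear* or a link of that level, and it never changes. Informally, label $I$ means that $g$ still depends on the particular variable that $x$ puts in $I$.

We also attach *keys* to facts. A key is a pair $(y,I)$ of a variable in $V$ and a link. Keys persist through later levels. Two keys *overlap* if they have the same variable and their links intersect. A key of $g$ is *principal* if it overlaps no earlier principal key of $g$. A fact is *heavy* once it has $R$ principal keys.

An unlabelled pair $(x,g)$ can be *ready* in two ways.

- The fact $g$ is an input fact implied by $D(x)$. The pair is *ready with $I$* if $g$ concerns the variable $x(I)$. It is *ready clear* if $g$ concerns no such variable.
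- Some rule with head $g$ has all its premises labelled at $x$, and at most one link occurs among their labels. The pair is *ready with $I$* if link $I$ occurs, and *ready clear* if none does.

At each level we repeatedly perform the first applicable step below, until none applies.

1. If $(x,g)$ is ready clear, label it clear.
2. If $(x,g)$ is ready with $I$, and $g$ is heavy or has a key $(x(I),J)$ with $J\supseteq I^+$, label it clear.
3. If $(x,g)$ is ready with $I$ and $g$ has the key $(x(I),I)$, label it $I$.
4. Suppose that for some $g$, $y$ and $I$, the set $B$ of placements $x$ such that $x(I)=y$ and $(x,g)$ is ready with $I$ has relative density at least $\rho$. Give $g$ the key $(y,I)$, and label all these pairs $I$. We call $B$ the *bundle* of the key.

If $(x,g)$ is labelled then $g\in cl(D(x))$. If its label is $I$ then $(x(I),I)$ is a key of $g$. Let $K_r(g)$ be the number of keys that $g$ receives at level $r$.

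**Lemma 3.** *Every fact $g$ satisfies $K_r(g)\le3R$ for each $r$, and $\sum_rK_r(g)=O(RC)$. No input fact is heavy.*

**Proof:** By step 2, a heavy fact receives no more keys. So $g$ has at most $R$ principal keys, and each of its keys overlaps one of them. A link meets at most three links of any one level. This gives the first bound.

The endpoints of a link of the level $(\ell,\varphi)$ sum to $2\varphi+1+(2j+1)\ell$ for some $0\le j\le2k$. This is within $O(\Phi+k\Lambda)$ of a multiple of $L$. For the links that meet a fixed link, these sums also lie in a window of length $O(L)$. Such links therefore have only $O(C)$ different midpoints.

If distinct links $J$ and $I$ have the same midpoint and $J$ has the earlier level, then $J\supseteq I^+$. By step 2, $g$ cannot receive both $(y,J)$ and $(y,I)$. Each principal key thus overlaps $O(C)$ keys, which gives the second bound.

All keys of an input fact have the same variable. Its principal keys therefore have disjoint links, and there are at most $2k<R$ of them. □

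The labelling ignores inferences that combine two different links, and inferences that happen rarely. We now show that a small system cannot rely on these. Call a level *good* if its target is labelled at a set of placements of density at least $1/2$.

**Lemma 4.** *There is a constant $\varepsilon>0$ such that, if $s\le\varepsilon n^2m/(Ck^2\log^2n)$, then at least half of the levels are good.*

**Proof:** Let $\delta_r$ be the density of the placements of level $r$ at which the target stays unlabelled. Take such a placement $x$ and a derivation of the target from $D(x)$. Let $g$ be the first fact of this derivation that is unlabelled at $x$.

Suppose $g$ is an input fact. Then $(x,g)$ is ready with some $I$. The conditions of steps 2 and 3 persist once they hold, so they never held for $g$, $x(I)$ and $I$. Hence $(x',g)$ is still ready with $I$ for every placement $x'$ with $x'(I)=x(I)$. Step 4 would then apply, a contradiction.

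So $g$ is the head of a rule whose premises are all labelled at $x$. There are two cases.

- The premises $g_1$ and $g_2$ are labelled with different links. Then $x$ agrees with a level $r$ key of each, on different links. For a given rule, such placements have density at most $K_r(g_1)K_r(g_2)/\nu^2$.
- The pair $(x,g)$ is ready with some $I$, and $(x(I),I)$ is a key of a premise. Step 4 does not apply. So for a given rule and a given key, such placements have density less than $\rho/\nu$.

Summing over levels and rules, and using Lemma 3,

$$\sum_r\delta_r\ \le\ \sum_{\text{rules}}\ \sum_{\text{premises }g'}\ \sum_r\frac{K_r(g')}{\nu}\Big(\frac{3R}{\nu}+\rho\Big)\ =\ O\!\Big(\frac{s\,Ck^2\lambda^2}{n^2}\Big).$$

For small $\varepsilon$ this is at most $m/6$. Then at least half of the levels have $\delta_r\le1/3$. They are good because $5/6-1/3=1/2$. □

### 4.2 Charges

Let $(y,J)$ be a key with bundle $B$, and let $I$ be a link of the same level. The key *blocks* $I$ if $I=J$, or if fewer than $\nu/2$ variables $z$ satisfy

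$$|\{x\in B: x(I)=z\}|\ \ge\ |B|/(2\nu).$$

It blocks no link of any other level.

The first key of $g$ with a given variable is called a *leading* key of $g$. We list the leading keys in order of creation. A non-input fact $g$ is *charged* to $I$ if one of the following holds:

- for some $h\in\{1,2,4,\dots\}$, it has at least $h$ leading keys, and more than half of the first $h$ block $I$;
- it is heavy, and more than half of its principal keys block $I$.

Let $\Gamma_I$ be the set of premises of the rules whose head is charged to $I$.

**Lemma 5.** *$\sum_I|\Gamma_I|=O(s\log^2n)$, where $I$ runs over the links of all levels.*

**Proof:** Draw $x$ uniformly from the bundle of a key $(y,J)$. By subadditivity of the entropy $H$, measured with natural logarithms,

$$\sum_{I\ne J}\big(\ln\nu-H(x(I))\big)\ \le\ \ln(1/\rho).$$

If the key blocks $I\ne J$, then $x(I)$ has total variation distance more than $1/4$ from uniform. By Pinsker's inequality, the term for $I$ exceeds $1/8$. So a key blocks at most $\beta=1+8\ln(1/\rho)=O(\log n)$ links.

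For any list of keys, fewer than $2\beta$ links can be blocked by more than half of the list. The charges of a fact come from $O(\log n)$ lists. Each fact is therefore charged to $O(\log^2n)$ links, and each rule contributes $O(\log^2 n)$ to the sum. □

## 5 Omitting a link

We now show that every link of a good level must be charged many rules.

**Lemma 6.** *If $I$ is a link of a good level, then $|\Gamma_I|+1>\nu/(100\lambda^3)$.*

**Proof:** Let $r$ be the level of $I$, and let $\Gamma$ consist of $\Gamma_I$ and the target of level $r$. Suppose that $|\Gamma|\le\nu/(100\lambda^3)$. We build an assignment $A$ with values in $W_I$ from which the target $o_{2r+q}$ is derived. Since $|W_I|=2r+q-1$, this contradicts soundness.

Call a key *usable* if its level is at most $r$ and it does not block $I$. By Lemma 2, $W_I$ meets the link of every usable key.

*Random roles.* Let $W^\circ$ be a minimal subset of $W_I$ that meets all links other than $I$ of level at most $r$. It has at most two values in any block of $\lceil L/2\rceil$ consecutive values, since the middle one of three would be redundant. Hence $|W^\circ|\le4k+2\le5k$.

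Give each variable of $V$ one of the following roles, independently:

- it is a *stand-in* with probability $\pi=\lambda/\nu$;
- for each $w\in W^\circ$, it is *pinned* to $w$ with probability $p=1/(20k)$;
- otherwise it is *spare*, which has probability at least $1/2$.

A variable *serves* $I$ if it is a stand-in. It serves another link $J$ if it is pinned to a value in $J$.

Let $O(g,h)$ be the set of variables of those keys, among the first $h$ leading keys of $g$, that do not block $I$. We claim that the following all hold with probability at least $9/10$.

- **(E1)** The bundle of each usable key $(y,J)$ contains a placement $x$ such that $x(J')$ serves $J'$ for every link $J'\neq J$ of its level.
- **(E2)** There is a placement $x$ of level $r$, with the target labelled at $x$, such that $x(J)$ serves $J$ for every link $J$ of level $r$.
- **(E3)** Each fact that is heavy by the end of level $r$ and is not charged to $I$ has a usable principal key $(y,J)$ such that $y$ serves $J$.
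- **(E4)** In each set $O(g,h)$ with at least $\lambda$ members, at least a quarter of the members are spare.

These are polynomially many requirements. As $c$ is large, it suffices to show that each fails with probability $e^{-\Omega(\lambda)}$.

For (E4) this is Chernoff's bound. For (E3), at least $R/2$ principal keys are usable. Those with a common variable have disjoint links, and each link meets $W^\circ$. The failure probability is thus at most $e^{-pR/2}\le e^{-\lambda/40}$.

A requirement in (E1) or (E2) involves the links of a single level, and a variable serves at most one of them. Compare this with a second experiment, in which a variable serves each of these links independently, with probability $\pi$ for $I$ and $p$ for any other link.

The success probability in the second experiment is no larger. To see this, switch the variables from one experiment to the other one at a time, conditioning on all the rest. Placements are injective. So either success is already certain, or it occurs exactly when the current variable serves some link in a certain set. In the first experiment this has probability at least the sum of the corresponding numbers $p$ and $\pi$. In the second it has probability at most that sum.

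We may therefore work in the second experiment. If the level is $r$, there are at least $\nu/4$ variables $z$ for which the eligible placements with $x(I)=z$ have relative density at least $\rho/2$. For (E1) this holds because the key does not block $I$. For (E2) it follows by averaging, because the level is good. Except with probability $e^{-\lambda/4}$, one such $z$ serves $I$, and we fix it. If the level is below $r$, we skip this choice.

We are left with a set of maps on the remaining links, of relative density at least $\rho/2$. Except with probability $2k\,e^{-p\nu/8}=e^{-\Omega(\sqrt n)}$, each of these links is served by at least $v=\lfloor p\nu/2\rfloor$ variables. Given their sizes, the serving sets are independent and uniform. Each can be generated by drawing $v$ independent uniform variables and then adding further random members. The draws form $v$ independent uniform maps. They all miss our set with probability at most $(1-\rho/2)^v=e^{-\Omega(\lambda)}$. This proves the claim.

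*Requests.* Let $g\in\Gamma$ be a non-input fact that is not charged to $I$. We say that $g$ is *requested* if it has a key $(z,I)$ where $z$ is a stand-in. In that case, let $t$ be the first position, in the list of leading keys of $g$, whose variable is such a stand-in. Let $h$ be the largest power of two not exceeding $t$, and put $O(g)=O(g,h)$.

Since $g$ is not charged to $I$, we have $|O(g)|\ge h/2>t/4$. The leading keys of the variables in $O(g)$ were created strictly before every key $(z,I)$ of $g$ in which $z$ is a stand-in. In particular, they are usable.

A given position $t$ is selected with probability at most $\pi$. Hence

$$\mathbb E\sum_{g\text{ requested}}\frac1{|O(g)|}\ \le\ |\Gamma|\sum_{t\le\nu}\frac{4\pi}{t}\ \le\ 4\pi\lambda|\Gamma|\ \le\ \frac1{25\lambda}.$$

The probability that some input fact in $\Gamma$ concerns a stand-in is at most $\pi|\Gamma|\le1/100$. By Markov's inequality, we can fix roles that satisfy (E1) to (E4) together with:

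- **(E5)** $\sum_{g\text{ requested}}1/|O(g)|\le1/\lambda$, and no input fact in $\Gamma$ concerns a stand-in.

Order the requested facts by increasing $|O(g)|$. By (E5), the $j$-th set has at least $j\lambda$ members. By (E4), at least $j$ of them are spare. So we can greedily choose distinct spare variables $y_g\in O(g)$, one for each requested fact $g$.

*The assignment.* Define $A$ as follows.

- Each helper takes a value of $W_I$ in its level $r$ domain.
- Each pinned variable takes the value it is pinned to.
- Each stand-in takes a value in $W_I\cap I^+$.
- Each $y_g$ takes a value in $W_I\cap J$, where $(y_g,J)$ is its leading key for $g$.
- The other spare variables take arbitrary values in $W_I$.

Call a placement $x$ of level $r$ *realized* if $x(I)$ is a stand-in and $A$ gives $x(J)$ a value in $J$ for every other link $J$ of the level. We prove the following by induction on the labelling steps.

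> **(∗)** If $x$ is realized and $(x,g)$ is labelled, then $g\in cl(A)$, except possibly when the label is $I$, $g\notin\Gamma$, and $g$ is not charged to $I$.

The induction hypothesis has this consequence.

> **(∗∗)** If $g$ has a usable key $(y,J)$ created before the current step, and $A$ gives $y$ a value in $J$, then $g\in cl(A)$.

Indeed, let $x'$ be the placement that (E1) provides for this key. If its level is below $r$, then $A$ lies within $D(x')$, so $g\in cl(D(x'))\subseteq cl(A)$. If its level is $r$, then $x'$ is realized and $(x',g)$ has already received the label $J\neq I$, so (∗) applies.

Now suppose that the current step labels $(x,g)$, where $x$ is realized.

First assume that the step uses the pair as ready clear, or as ready with a link other than $I$. If $g$ is an input fact, then it does not concern $x(I)$, so $A$ implies it. Otherwise $g$ is the head of a rule whose premises have labels other than $I$. They lie in $cl(A)$ by induction, and so does $g$.

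Next assume that the step uses the pair as ready with $I$. If $g$ is charged to $I$, then the premises of the rule used lie in $\Gamma$. They lie in $cl(A)$ by induction, and so does $g$. If $g$ is not charged to $I$, three cases need an argument.

- Step 2 applies because $g$ is heavy. Then (E3) and (∗∗) give $g\in cl(A)$.
- Step 2 applies because $g$ has a key $(x(I),J)$ with $J\supseteq I^+$. This key has an earlier level, so it is usable. The stand-in $x(I)$ has a value in $I^+\subseteq J$, so (∗∗) applies.
- The pair receives the label $I$, and $g\in\Gamma$. By (E5), $g$ is not an input fact. It has the key $(x(I),I)$, so it is requested. The leading key of $y_g$ was created before that key, so (∗∗) applies to it.

This proves (∗). By (E2), the target is labelled at a realized placement. The target belongs to $\Gamma$, so it lies in $cl(A)$. This is the required contradiction. □

## 6 Lower bounds

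**Theorem 1.** *For sufficiently large $n$ and parameters satisfying (2), every sound and $L$-complete rule system has*

$$\Omega\!\left(\min\left\{\frac{nkm}{\log^5n},\ \frac{n^2m}{Ck^2\log^2n}\right\}\right)$$

*rules.*

**Proof:** We may assume that $s\le n^3$ and that the hypothesis of Lemma 4 holds, since otherwise we are done. Then at least $m/2$ levels are good, and each has at least $k/2$ links. Lemma 6 gives $\sum_I|\Gamma_I|=\Omega(nkm/\log^3n)$. Lemma 5 completes the proof. □

**Theorem 2.** *Let $d$ be sufficiently large and $n\ge d$. Every decomposition of NValue or AtMostNValue into clauses, tables and sums that achieves BC, with $N$ a variable, has size $\Omega(nd\gamma/\log^6n)$, with $\gamma$ as in (1). In particular, its size is $\Omega(nd^{3/2}/\log^6n)$ if $n\ge d^2$, and $\Omega(n^{15/7}/\log^6n)$ if $n=d$.*

**Proof:** Let $L=\lfloor d/\gamma\rfloor$, so that $\gamma\le k\le2\gamma$. Put

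$$\Lambda=\Big\lfloor\tfrac18\max\{k,\sqrt{d/k}\}\Big\rfloor,\qquad \Phi=\Big\lfloor\tfrac18\min\{L,\sqrt{dk}\}\Big\rfloor .$$

The maximum and the minimum are both attained by their first arguments if $k^3\ge d$, and both by their second arguments otherwise. In either case $m\le d/64$, $m=\Theta(d)$ and $C=O(\Phi)$. The remaining conditions in (2) hold for large $d$, because $d^{1/7}\le\gamma\le\sqrt d$ and $\gamma\le\max\{\sqrt{n/d},\,n^{2/7}\}$.

Apart from logarithms, the two terms of Theorem 1 are now $\Omega(ndk)$ and $\Omega(n^2\Lambda/k^2)$. The second is also $\Omega(ndk)$ provided that $n\Lambda=\Omega(dk^3)$. If $\gamma\le(n/d)^{1/2}$, this follows from $\Lambda=\Omega(k)$. Otherwise $\gamma\le(n^2/d)^{1/7}$, and it follows from $\Lambda=\Omega(\sqrt{d/k})$. Lemma 1 costs one more logarithm. □

One way to save space is to reason only about short intervals, as was done for All-Different in [2]. With enough variables, we can determine the cost of doing so up to logarithmic factors.

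**Theorem 3.** *Let $d$ be sufficiently large, $2\le L\le\sqrt d$ and $n\ge d^3/L^2$. The smallest $L$-complete decomposition of AtMostNValue into clauses, tables and sums has size $O(ndL)$ and $\Omega(ndL/\log^6n)$.*

**Proof:** For the lower bound, take $\Lambda=\Phi=\lceil L/4\rceil$. Then (2) holds, $m=\Theta(L^2)$, $C\le L$ and $n\ge dk^2$. Apart from logarithms, both terms of Theorem 1 are $\Omega(ndL)$. Now apply Lemma 1.

For the upper bound, we truncate the decomposition of [1]. Introduce a variable $M_{lu}\in[0,u-l+1]$ whenever $l=1$ or $u-l<L$. Post $M_{1d}\le N$ and, for every interval $[l,u]$ of length at most $L$,

$$X_i<l\ \vee\ X_i>u\ \vee\ M_{lu}>0\quad(1\le i\le n),\qquad\quad M_{1(l-1)}+M_{lu}=M_{1u}\quad(l>1).$$

The size is $O(ndL+d^2L)=O(ndL)$. A solution of AtMostNValue extends by letting $M_{lu}$ count the values used in $[l,u]$. Conversely, the sums with $l=u$ give $M_{1d}=\sum_uM_{uu}$, which is at least the number of values used.

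Given $t$ disjoint domains of length at most $L$, each raises the lower bound of the prefix count by one. The sums with $l=u$ carry this bound across the gaps. So propagation gives $N\ge t$. □

## 7 A faster propagator

We use the following result of Brodal, Georgiadis, Hansen and Katriel [8]. A bipartite graph is *convex* if each vertex on one side is adjacent to an interval of the other side. In such a graph with $v$ vertices, the set of vertices covered by a maximum matching can be maintained under vertex insertions and deletions in $O(\log^2v)$ amortized time per update. We only need the size of the matching.

**Theorem 4.** *For $n\ge d$, RC on NValue can be maintained down a branch of the search tree in $O(nd\log^2n)$ time. For AtMostNValue, $O(nd)$ time suffices.*

**Proof:** Changing one variable changes the number of distinct values by at most one. So the counts attainable within the ranges form an interval, with or without a condition $X_i=w$ (compare [1,6]). It is therefore enough to treat the smallest and the largest count separately. We split range changes into removals of one endpoint, of which there are at most $nd$.

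*The smallest count.* Let $F(u)$ and $G(u)$ be the largest numbers of pairwise disjoint ranges inside $[1,u]$ and $[u,d]$ respectively. For intervals, the largest packing and the smallest hitting set have the same size. So the smallest count is $F(d)$, and given $X_i=w$ it is $F(w-1)+1+G(w+1)$.

Let $f(l)$ be the least $u$ such that $[l,u]$ has been a range on this branch. Then $F$ is the least function satisfying $F(0)=0$, $F(u)\ge F(u-1)$, and $F(f(l))\ge F(l-1)+1$ wherever $f(l)$ is defined. Old ranges do no harm, as they contain current ones. Each change to $f$ or $F$ makes us recheck $O(1)$ inequalities, and the entries of $F$ increase at most $d^2$ times in total. The function $G$ is symmetric.

When $F(w-1)+G(w+1)\ge\max(N)$ first holds, we remove $w$ from all domains. Each change of $\max(N)$ costs one scan of the values. The total time is $O(nd)$.

*The largest count.* This is the size $\mu$ of a maximum matching between the variables and the values in their ranges. We maintain it with [8]. Fixing one variable lowers $\mu$ by at most one, so no $X_i$ is pruned while $\mu>\min(N)$. Once $\mu=\min(N)$, it stays fixed unless we fail. From then on, $X_i=w$ is *allowed* iff its edge lies in some maximum matching.

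For a set $S$ of values, let $e(S)$ be the number of variables whose range lies in $S$, minus $|S|$. By Hall's theorem, $\mu=n-\max_Se(S)$. Call $S$ *tight* if it attains this maximum. Tight sets remain tight as ranges shrink.

Fixing $X_i=w$ raises $e(S)$ exactly when $S$ contains $w$ but not the whole range of $X_i$. So $X_i=w$ is allowed iff no such $S$ is tight. Call two values *equivalent* if they lie in the same tight sets. It follows that the allowed values of a variable are the intersection of its range with a single equivalence class.

Two tests can be made with $O(1)$ temporary updates.

- To test whether $X_i=w$ is allowed, replace the range of $X_i$ by $\{w\}$.
- To test whether some tight set contains an interval $J$ and avoids $w$, add a variable with range $J$ and a second copy of $w$. The maximum of $e$ rises iff such a set exists.

To provide the second copy, we store every value twice, with a dummy variable adjacent to just its two copies. Deleting the dummy frees the copy. Two tests of the second kind decide whether two values are equivalent.

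When $\mu$ reaches $\min(N)$, we compute and store the classes and the class of each variable. Suppose that later an endpoint $w$ leaves the range of $X_i$, giving the range $J$. If $X_i=w$ was not allowed, the maximum matchings are unchanged. Otherwise we test for a tight set that contains $J$ and avoids $w$. If there is none, no remaining value changes status. If there is one, it separates $w$ from an allowed value of $X_i$ that was equivalent to $w$. A class has then split, which happens at most $d-1$ times.

In that case we refine the stored classes by comparing members with representatives. This takes $O(d)$ tests, plus $O(d)$ for each new class. Each variable whose class has split tests one value from every part that meets its range, and discards the values of the rejected parts. The initial computation is the same, starting from a single class.

At most $2d$ parts are ever created, and each pair of a variable and a value is discarded at most once. In all we make $O(nd+d^2)=O(nd)$ tests and updates. □

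A constraint is *algorithmically global* with respect to time (space) if no decomposition achieves the given consistency with the time (space) complexity of a propagator [1,4].

**Corollary 1.** *Let $d\le n\le d^{O(1)}$ and let $N$ be a variable. Among CNF decompositions, NValue and AtMostNValue under BC are algorithmically global with respect to space. They are also algorithmically global with respect to time, counting the time to post the clauses. In both cases the gap is a factor of at least $d^{1/7-o(1)}$, and at least $d^{1/2-o(1)}$ when $n\ge d^2$.*

**Proof:** The propagator of Theorem 4 uses $O(nd\log^2n)$ time, and so no more space than that. By Theorem 2, the formula has $\Omega(nd\gamma/\log^6n)$ literals. □

## 8 Other related work

Propagators for NValue were given by Beldiceanu [5] and by Bessiere *et al.* [6]. The proof of Theorem 4 rests on their characterizations by disjoint intervals and by matchings, and on Régin's use of maximum matchings for filtering [11].

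The closest lower bound is that of Bessiere, Katsirelos, Narodytska and Walsh [3], who relate CNF decompositions to monotone circuits. Their translation removes cycles at a polynomial cost. It suits superpolynomial bounds, but it would lose the gap studied here, so we argue about cyclic rule systems directly. Cavalar and Oliveira [12] discuss lower bounds for cyclic monotone circuits obtained by the fusion method.

Among constraints that do have small decompositions, Kučera, Savický and Vorel [13] showed that propagation complete encodings of at-most-one need $2n+\sqrt n-O(1)$ clauses. Krapivin, Przybocki and Subercaseaux [14] obtained a bound of the form $2n+\Omega(\sqrt n)$ with no assumption on propagation. We know of no published lower bound for BC on NValue that is superlinear in $nd$.

Our labelling is in the spirit of the approximation method of Razborov [15] and of Alon and Boppana [16]. Declaring a fact heavy plays the part of plucking a sunflower. The idea that a gate shared by many inputs can be made true cheaply goes back to lower bounds for monotone matrix multiplication [17,18]. One difference here is that NValue has only $d$ outputs for its lower bound, whereas we must charge about $d\gamma$ separate intervals.

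## 9 Conclusions

We have shown that, for $d\le n\le d^{O(1)}$, no decomposition into clauses, tables and sums achieves bound consistency on NValue with size close to $nd$. A dedicated propagator achieves range consistency in close to $nd$ time. For short ranges and many variables, the size of the truncated decomposition of [1] cannot be improved beyond logarithmic factors.

Three questions remain. First, the optimal size for $n\ge d^2$ lies between about $nd^{3/2}$ and about $nd^2$, and the gap is wider for $n=d$. Second, our proof needs $N$ to range over many values, and it says nothing about decompositions built for one fixed $N$. Third, when sums over large domains are allowed, we bound their total domain size. We do not bound the number of sums, or the number of times they actually wake on a branch.

## References

1. C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper, T. Walsh. Decomposition of the NValue constraint. CP 2010. arXiv:1007.0603.
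2. C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper, T. Walsh. Decompositions of all different, global cardinality and related constraints. IJCAI 2009. arXiv:0905.3755.
3. C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009. arXiv:0905.3757.
4. C. Bessiere, P. Van Hentenryck. To be or not to be ... a global constraint. CP 2003.
5. N. Beldiceanu. Pruning for the minimum constraint family and for the number of distinct values constraint family. CP 2001.
6. C. Bessiere, E. Hebrard, B. Hnich, Z. Kiziltan, T. Walsh. Filtering algorithms for the NValue constraint. Constraints 11, 2006.
7. F. Pachet, P. Roy. Automatic generation of music programs. CP 1999.
8. G. S. Brodal, L. Georgiadis, K. A. Hansen, I. Katriel. Dynamic matchings in convex bipartite graphs. MFCS 2007.
9. K. E. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.
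10. O. Ohrimenko, P. J. Stuckey, M. Codish. Propagation = lazy clause generation. CP 2007.
11. J.-C. Régin. A filtering algorithm for constraints of difference in CSPs. AAAI 1994.
12. B. P. Cavalar, I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117, 2025.
13. P. Kučera, P. Savický, V. Vorel. A lower bound on CNF encodings of the at-most-one constraint. arXiv:1704.08934, 2017.
14. A. Krapivin, B. Przybocki, B. Subercaseaux. Near-optimal encodings of cardinality constraints. arXiv:2603.28954, 2026.
15. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. Doklady Akademii Nauk SSSR 281, 1985.
16. N. Alon, R. B. Boppana. The monotone circuit complexity of Boolean functions. Combinatorica 7, 1987.
17. M. S. Paterson. Complexity of monotone networks for Boolean matrix product. Theoretical Computer Science 1, 1975.
18. K. Mehlhorn, Z. Galil. Monotone switching circuits and Boolean matrix product. Computing 16, 1976.
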